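\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dl}[1]{\mathcal{#1}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\bl}{\square}
\newcommand{\qf}{q_{\mathsf f}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Start}{\mathsf{start}}
\newcommand{\Stop}{\mathsf{stop}}
\newcommand{\Lft}{\mathsf{Left}}
\newcommand{\Rgt}{\mathsf{Right}}

\title{A Short Proof of the Complexity Bounds\\ for Semantic Importing of OWL Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

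\begin{document}
\maketitle

\begin{abstract}
Semantic importing lets an ontology borrow from another one only the meaning of selected symbols. Kazakov and Ponomaryov classified the complexity of entailment under such imports in eight completeness results, which range from \cc{PSpace} to undecidability. We give a simpler proof of all eight. The provisos are the original ones: global restrictions on roles must still hold when the imports are unfolded, and semi-decidability is claimed for logics with a first-order translation. The lower bounds for acyclic imports rest on one doubling lemma and on short encodings of queue machines. Undecidability follows directly from the word problem for monoids.
\end{abstract}

\section{Introduction and Motivation}

Large OWL ontologies are usually assembled from smaller ones. The tool that OWL provides for this is importing, which adds all axioms of the imported ontology to the importing one. This can go wrong when the same ontology is reused twice. Suppose that two medical ontologies specialize a generic ontology of organs, one by the axiom $\mathsf{Heart}\equiv\mathsf{Organ}$ and the other by $\mathsf{Kidney}\equiv\mathsf{Organ}$. Any ontology that imports both will entail $\mathsf{Heart}\equiv\mathsf{Kidney}$.

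To prevent such effects, \citet{KP17} introduced \emph{semantic importing}. Each import names a set of symbols, and all other symbols of the imported ontology stay private. If $\mathsf{Organ}$ is kept private in the example, its two uses no longer interfere. The price is that a small network of imports may describe exponentially many, or infinitely many, independent copies of one ontology. Kazakov and Ponomaryov determined what this costs in Description Logics (DLs) from propositional Horn logic $\dl H$ and propositional logic $\dl P$ up to $\dl{SROIQ}$. The purpose of this paper is a short proof of their classification.

\begin{maintheorem}[Kazakov and Ponomaryov]
For every DL $\LL$ in one of the ranges below, entailment in $\LL$-ontology networks is complete for the class shown.
\begin{center}\upshape
\begin{tabular}{l|l|l|l}
DLs & Imports & Complete for & Theorems\\\hline
$\dl{EL}$ to $\dl{EL}^{++}$ & acyclic & \cc{ExpTime} & \ref{th:el}, \ref{th:upper}\\
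containing $\dl{EL}$ & arbitrary & \cc{RE} & \ref{th:elc}, \ref{th:re}\\
$\dl{ALC}$ to $\dl{SHIQ}$ & acyclic & \cc{2ExpTime} & \ref{th:alc}, \ref{th:upper}\\
$\dl{R}$ to $\dl{SRIQ}$ & acyclic & \cc{3ExpTime} & \ref{th:alc}, \ref{th:upper}\\
$\dl{ALCHOIF}$ to $\dl{SHOIQ}$ & acyclic & \cc{coN2ExpTime} & \ref{th:grid}, \ref{th:upper}\\
$\dl{ROIF}$ to $\dl{SROIQ}$ & acyclic & \cc{coN3ExpTime} & \ref{th:grid}, \ref{th:upper}\\
$\dl H$ to $\dl P$ & arbitrary & \cc{ExpTime} & \ref{th:hc}, \ref{th:p}\\
$\dl H$ to $\dl P$ & acyclic & \cc{PSpace} & \ref{th:ha}, \ref{th:p}
\end{tabular}
\end{center}
In the second row, $\LL$ is assumed to translate effectively into first-order logic. If $\LL$ has global restrictions on roles, such as regularity or simplicity, then the renamed import closure of the input (Section~\ref{sec:reduction}) is assumed to obey them.
\end{maintheorem}

Almost all the work in the original proof goes into the lower bounds. We shorten it in four ways.
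\begin{enumerate}
\item One lemma shows that an acyclic network can compose any ontology with itself $2^n$ times. It treats concepts and roles alike, and it is the only acyclic network we construct.
\item We mostly simulate machines whose memory is a queue of fixed length. Writing a symbol then just means asserting it a fixed distance further along a path. No axioms are needed to separate configurations or to treat their end positions.
\item The grid for the two \cc{coN}-bounds consists of two copies of the ontology already built for $\dl{ALC}$ and $\dl R$, together with three further axioms. It needs no counter axioms of its own.
\item A cyclic $\dl{EL}$-network can state the defining equations of a monoid. This gives undecidability without any machine encoding.
\end{enumerate}

Sections~\ref{sec:related}--\ref{sec:importing} cover earlier work, machines, and the semantics of networks. Section~\ref{sec:expr} contains the doubling lemma and Section~\ref{sec:hard} the lower bounds. Sections~\ref{sec:reduction} and~\ref{sec:member} supply the matching upper bounds.

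\section{Related Work}\label{sec:related}

To our knowledge, the only earlier proof of the Main Theorem is that of \citet{KP17}, who also compare semantic importing with other ways of combining ontologies. They prove fourteen expressiveness lemmas and apply them to encodings of Turing machines and domino systems. We assume none of their results, but we keep several of their ideas. They already double the length of concepts and role chains by importing an ontology twice, and they use cycles to substitute concepts into axioms repeatedly. Our Theorem~\ref{th:hc} is their reduction for cyclic Horn networks, adapted to queue machines. The renamed import closure and the use of one-element models are also theirs. We reprove the upper bounds to be self-contained; the only real change there is that one alternating procedure replaces their two role-free algorithms.

The other ingredients have a longer history. Doubling by a midpoint goes back to \citet{Sav70}, and doing it with a fixed supply of names is familiar from finite-variable logic \citep{Imm82}. Our queue machines are an alternating, fixed-length version of clockwise Turing machines, and Lemma~\ref{lem:queue} is the usual simulation for these; see \citet{NW06}. Forcing a grid by counters, a nominal, and inverse functional roles is a technique of \citet{Tob00}. \citet{Kaz08} combined it with repeated squaring of roles, and the original proofs for the expressive DLs adapt his constructions. We use both of these devices. Finally, word problems are the classical source of undecidability for role-value maps \citep{Sch89,Baa03}. Theorem~\ref{th:elc} carries that argument over to cyclic imports.

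\section{Preliminaries}\label{sec:prelim}

We use the standard syntax and semantics of DLs \citep{BBL05,HKS06}. The logics $\dl H$ and $\dl P$ are $\dl{EL}$ and $\dl{ALC}$ without roles, and $\dl R$ is $\dl{ALC}$ with regular role inclusions. An \emph{ontology} is a finite set of axioms, and a \emph{signature} is a finite set of concept, role, and individual names. We write $\I=_\Sigma\J$ if the interpretations $\I$ and $\J$ have the same domain and agree on the signature $\Sigma$. When $\I$ is clear, $d\in C$ stands for $d\in C^\I$. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

An (alternating) \emph{Turing machine} $M$ has states $Q=Q_\exists\uplus Q_\forall\uplus\{\qf\}$, an alphabet $\Gamma$ with a blank $\bl$, and two transition functions $\delta_1,\delta_2\colon(Q\setminus\{\qf\})\times\Gamma\to Q\times\Gamma\times\{-1,+1\}$. It starts in state $q_0$ on cell $0$ of a blank tape and never moves to the left of this cell. The \emph{accepting} configurations are defined inductively: those with state $\qf$, those with a state in $Q_\exists$ and some accepting successor, and those with a state in $Q_\forall$ and both successors accepting. $M$ \emph{accepts} if its initial configuration is accepting; rejection is modelled by looping. $M$ is \emph{deterministic} if $\delta_1=\delta_2$ and \emph{universal} if $Q_\exists=\emptyset$.

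An input word can be built into the states of a machine. Hence, given $M$ and a unary number $n\ge1$, deciding whether $M$ accepts is
\begin{itemize}
\item[(M1)] \cc{PSpace}-hard for deterministic $M$ that use at most $n$ cells;
\item[(M2)] \cc{ExpTime}-hard for deterministic $M$ that use at most $2^n$ cells and accept within $2^n$ steps if they accept at all;
\item[(M3)] $(k+1)$\cc{ExpTime}-hard for $M$ that use at most $\exp_k(n)$ cells, where $k\ge0$;
\item[(M4)] \cc{coN}$k$\cc{ExpTime}-hard for universal $M$ such that, if $M$ accepts, every run reaches $\qf$ within $\exp_k(n)$ steps, where $k\ge1$.
\end{itemize}
Item (M3) holds because alternating space $f(n)\ge n$ equals deterministic time $2^{O(f(n))}$ \citep{CKS81}. The other items restate the definitions of the classes.

A \emph{queue machine} has the same kinds of states, but its transition functions have the form $\delta_1,\delta_2\colon Q\times\Gamma\to Q\times(\Gamma\setminus\{\bl\})$, and it never leaves $\qf$. It is run with a \emph{delay} $\ell\ge1$. A configuration is a pair $c=(q,a_0\dots a_\ell)$, and the initial one is $c_0=(q_0,\bl\dots\bl)$. For $\alpha=1,2$, the successors of $c$ are
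\[
c^\alpha=(p,\,a_1\dots a_\ell\, b),\qquad\text{where }\delta_\alpha(q,a_0)=(p,b).
\]
Acceptance is defined as before. The blank is never appended, so in every reachable configuration the blanks form a prefix of the queue.

\begin{lemma}\label{lem:queue}
From a Turing machine $M$ one can compute in polynomial time a queue machine $M'$ with the following property. If $M$ uses at most $\ell$ cells, then $M'$ accepts with delay $\ell$ iff $M$ accepts. Each step of $M$ takes at most $\ell+1$ steps of $M'$, and $M'$ is deterministic if $M$ is.
\end{lemma}

\begin{proof}
Join the first $\ell+2$ cells of the tape into a ring. $M'$ holds in its control the state of $M$ and the symbol $e$ to the left of the head. Its queue lists the other $\ell+1$ cells in order, beginning with the scanned one. $M'$ has a blank of its own, which it reads as the blank of $M$.

To execute a transition $(p,b,+1)$, the machine $M'$ appends $e$ and now holds $p$ and $b$. To execute $(p,b,-1)$, it does the same, but marks the appended $e$ and switches to a copying mode. In this mode it appends the symbol it holds and holds the symbol it reads, which moves the head one cell along the ring. After $\ell$ such steps the marked symbol is at the front. On reading it, $M'$ leaves the copying mode and executes the next transition, ignoring the mark. Copying involves no choice. So acceptance is preserved if each state of $M'$ has the type of the state of $M$ it holds, and $M'$ enters $\qf$ when $M$ does.
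\end{proof}

\section{Semantic Importing}\label{sec:importing}

We recall the semantics given by \citet{KP17}.

\begin{definition}
An \emph{$\LL$-ontology network} $\N$ is a finite set of triples $\langle\On,\Sigma,\On'\rangle$, where $\On,\On'$ are $\LL$-ontologies and $\Sigma$ is a signature. Such a triple is read ``$\On$ imports $\Sigma$ from $\On'$''. The network is \emph{acyclic} if the graph with these edges $\On\to\On'$ is acyclic.

A \emph{model agreement} $\mu$ gives each ontology $\On$ of $\N$ a set $\mu(\On)$ of models of $\On$, all over one domain, so that for each $\langle\On,\Sigma,\On'\rangle\in\N$ and $\I\in\mu(\On)$ some $\J\in\mu(\On')$ has $\J=_\Sigma\I$. We write $\I\models_\N\On$ if $\I\in\mu(\On)$ for some model agreement $\mu$. We write $\On\models_\N\varphi$ if every $\I\models_\N\On$ satisfies $\varphi$.
\end{definition}

The \emph{entailment problem} asks, for given $\N$, $\On$, and a concept inclusion $\varphi$, whether $\On\models_\N\varphi$. When two ontologies in a construction happen to have the same axioms, we tacitly keep them apart by adding tautologies $A\sub A$ with fresh names.

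\begin{lemma}\label{lem:local}
$\I\models_\N\On$ iff $\I\models\On$ and for each $\langle\On,\Sigma,\On'\rangle\in\N$ there is $\J\models_\N\On'$ with $\J=_\Sigma\I$. In particular, for such an import, $\On'\models_\N\varphi$ implies $\On\models_\N\varphi$ whenever $\varphi$ uses only symbols from $\Sigma$.
\end{lemma}

\begin{proof}
The direction from left to right is immediate, and it gives the last claim. For the converse, take the pointwise union of the model agreements that witness the interpretations $\J$, and add $\I$ to its value at $\On$.
\end{proof}

\section{Expressiveness of Ontology Networks}\label{sec:expr}

Let $\tp x$ and $\tp y$ be tuples of concept or role names, with all names distinct, that match in length and type. Let $\Phi(\tp x,\tp y)$ be an ontology, and let $\Sigma$ be the set of its symbols outside $\tp x$ and $\tp y$. We write $\Phi(\tp u,\tp w)$ for the result of replacing $\tp x,\tp y$ by $\tp u,\tp w$.

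\begin{definition}
An interpretation satisfies the \emph{power} $\Phi^m(\tp x,\tp y)$ if, for some values of fresh tuples $\tp x_1,\dots,\tp x_{m-1}$, it satisfies the chain
\begin{equation}\label{eq:chain}
\Phi(\tp x_0,\tp x_1)\cup\Phi(\tp x_1,\tp x_2)\cup\dots\cup\Phi(\tp x_{m-1},\tp x_m),\qquad\text{where }\tp x_0=\tp x,\ \tp x_m=\tp y.
\end{equation}
\end{definition}

Whether a power holds depends only on the domain and the values of $\Sigma$, $\tp x$, and $\tp y$.

\begin{lemma}[Doubling]\label{lem:double}
Let $\On$ be a finite set of $\LL$-axioms and of powers $\Phi^{2^n}(\tp x,\tp y)$ of $\LL$-ontologies, with each $n$ given in unary. In polynomial time one can build an acyclic $\LL$-ontology network $\N$ with an ontology $\On'$ such that $\I\models_\N\On'$ iff $\I\models\On$.
\end{lemma}

\begin{proof}
Consider one power and take a third, fresh tuple $\tp z$. For each $k\le n$ and each of the six orderings $(\tp u,\tp t,\tp w)$ of $\tp x,\tp y,\tp z$ we introduce an ontology $\On^k_{\tp u\tp w}$. We put $\On^0_{\tp u\tp w}=\Phi(\tp u,\tp w)$. For $k<n$, the ontology $\On^{k+1}_{\tp u\tp w}$ has no axioms and two imports:
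\[
\langle\On^{k+1}_{\tp u\tp w},\ \Sigma\cup\tp u\cup\tp t,\ \On^k_{\tp u\tp t}\rangle,
\qquad
\langle\On^{k+1}_{\tp u\tp w},\ \Sigma\cup\tp t\cup\tp w,\ \On^k_{\tp t\tp w}\rangle .
\]
We claim that $\I$ agrees on $\Sigma\cup\tp u\cup\tp w$ with some $\J\models_\N\On^k_{\tp u\tp w}$ iff $\I\models\Phi^{2^k}(\tp u,\tp w)$. This is clear for $k=0$. If it holds for $k$, then by Lemma~\ref{lem:local} we have $\J\models_\N\On^{k+1}_{\tp u\tp w}$ iff $\J$ satisfies both $\Phi^{2^k}(\tp u,\tp t)$ and $\Phi^{2^k}(\tp t,\tp w)$. Agreement with $\I$ leaves the value of $\tp t$ free. So a suitable $\J$ exists iff $\I\models\Phi^{2^{k+1}}(\tp u,\tp w)$.

Now let $\On'$ contain the ordinary axioms of $\On$ and, for each power, import $\Sigma\cup\tp x\cup\tp y$ from the corresponding $\On^n_{\tp x\tp y}$. The claim and Lemma~\ref{lem:local} give the result.
\end{proof}

Call a condition on interpretations \emph{$\LL$-expressible} if one can compute in polynomial time a set as in Lemma~\ref{lem:double}, possibly with fresh auxiliary symbols, such that the condition holds iff the set is satisfied for some values of these symbols. By the lemma, a reduction to entailment in acyclic $\LL$-networks may use $\LL$-expressible conditions as if they were axioms.

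We need two kinds of such conditions. As usual, $\exists r^m$ abbreviates $m$ nested restrictions $\exists r$. For two roles $h$ and $v$, let $h^{[m]}$ relate $d$ to $e$ if some path of $h$- and $v$-edges from $d$ to $e$ contains exactly $m$ $h$-edges. For $m=0$ this includes the empty path.

\begin{lemma}\label{lem:long}
Let $X,Y$ be distinct concept names and let $n$ be given in unary.
\begin{enumerate}
\item[(a)] $Y\equiv\exists r^{\ell}.X$ is $\dl{EL}$-expressible for $\ell=2^n$.
\item[(b)] $X\sub\forall h^{[\ell]}.Y$ is $\dl{ALC}$-expressible for $\ell=2^n$.
\item[(c)] $X\sub\forall h^{[\ell]}.Y$ is $\dl R$-expressible for $\ell=2^{2^n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the power $\Phi^\ell(X,Y)$ of $\Phi(X,Y)=\{Y\equiv\exists r.X\}$.

(b) With fresh $U,V$ and $\Phi(U,V)=\{U\sub\forall v.U\sqcap\forall h.V,\ V\sub\forall v.V\}$, take
\[
X\sub U,\qquad \Phi^{2^n}(U,V),\qquad V\sub Y.
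\]
In the chain $U=U_0,\dots,U_\ell=V$, each $U_j$ must contain all $h^{[j]}$-successors of elements of $X$. Hence the condition follows. Conversely, if the condition holds, let $U_j$ consist of exactly these successors.

(c) With fresh roles $s,t$ and $\Phi(s,t)=\{s\circ s\sub t\}$, take
\[
h\sub s,\qquad v\circ s\sub s,\qquad s\circ v\sub s,\qquad\Phi^{2^n}(s,t),\qquad X\sub\forall t.Y.
\]
In the chain $s=s_0,\dots,s_{2^n}=t$, each $s_j$ must contain $h^{[2^j]}$. Hence the condition follows. Conversely, if the condition holds, interpret $s_j$ as $h^{[2^j]}$.
\end{proof}

\section{Hardness Results}\label{sec:hard}

In this section the states and symbols of a machine also serve as concept names. Unless a range is given, an axiom that mentions $q$ or $a$ is included for all $q\in Q$ and $a\in\Gamma$.

\begin{theorem}\label{th:el}
For acyclic $\dl{EL}$-ontology networks, the entailment problem is \cc{ExpTime}-hard.
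\end{theorem}

\begin{proof}
By (M2) and Lemma~\ref{lem:queue}, we may start from a deterministic queue machine with delay $\ell=2^n$ and ask whether it is in state $\qf$ after $T=2\ell^2$ steps. Let $q_t$ be its state after $t$ steps. Let $b_t$ be the symbol appended in step $t$, with $b_t=\bl$ for $t\le0$. The queue after $t$ steps is $b_{t-\ell}\dots b_t$, so
\begin{equation}\label{eq:rec}
(q_{t+1},b_{t+1})=\delta_1(q_t,b_{t-\ell})\qquad(t\ge0).
\end{equation}
Consider the following axioms, which are $\dl{EL}$-expressible by Lemma~\ref{lem:long}(a):
\begin{gather}
A\equiv\exists r^T.S,\qquad S\sub q_0\sqcap\bl,\qquad\bl\sub\exists r.\bl,\label{eq:el1}\\
D_a\equiv\exists r^\ell.a,\qquad\exists r.(q\sqcap D_a)\sub p\sqcap b\quad\text{where }\delta_1(q,a)=(p,b).\label{eq:el2}
\end{gather}
We show that they entail $A\sub\qf$ iff $q_T=\qf$.

By \eqref{eq:el1}, each $d_T\in A$ begins an infinite $r$-path $d_T,d_{T-1},\dots$ with $d_0\in q_0$ and $d_t\in\bl$ for all $t\le0$. By \eqref{eq:rec} and \eqref{eq:el2}, induction gives $d_t\in q_t\sqcap b_t$ for $t=0,\dots,T$. So $A\sub q_T$ is entailed.

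Conversely, take the domain $\mathbb Z$ with $r=\{(t+1,t)\mid t\in\mathbb Z\}$. Put each $t$ into $b_t$ and $D_{b_{t-\ell}}$, put each $t\ge0$ into $q_t$, and let $S=\{0\}$ and $A=\{T\}$. The blank holds exactly at the points $t\le0$, so \eqref{eq:el1} is satisfied, and \eqref{eq:el2} holds by \eqref{eq:rec}. This model violates $A\sub\qf$ unless $q_T=\qf$.
\end{proof}

\begin{theorem}\label{th:elc}
For arbitrary $\dl{EL}$-ontology networks, the entailment problem is \cc{RE}-hard.
\end{theorem}

\begin{proof}
Let $E$ be a finite set of pairs of words over a finite alphabet $\Lambda$, and let $\approx$ be the least congruence on $\Lambda^*$ that contains $E$. Deciding $w\approx w'$, given $E,w,w'$, is \cc{RE}-hard \citep{Pos47}. Regard the letters as roles and write $\exists w.C$ for $\exists a_1.\cdots\exists a_m.C$ when $w=a_1\cdots a_m$. Put
\[
\On=\{Y\equiv X\}\cup\{\exists u.X\equiv\exists u'.X\mid(u,u')\in E\},\qquad
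\On_a=\{X\equiv\exists a.Y\}\quad(a\in\Lambda).
\]
In the network $\N$, the ontology $\On$ imports $\Lambda\cup\{Y\}$ from each $\On_a$, and each $\On_a$ imports $\Lambda\cup\{X\}$ from $\On$. We show that $\On\models_\N\exists w.X\sub\exists w'.X$ iff $w\approx w'$.

Write $w\sim w'$ if $\On\models_\N\exists w.X\equiv\exists w'.X$. This is an equivalence relation that contains $E$. Suppose $w\sim w'$. Clearly $aw\sim aw'$. By Lemma~\ref{lem:local}, $\On_a$ inherits $\exists w.X\equiv\exists w'.X$ from $\On$, so it entails $\exists wa.Y\equiv\exists w'a.Y$ in $\N$. In turn $\On$ inherits this from $\On_a$, and $Y\equiv X$ gives $wa\sim w'a$. Thus $\sim$ is a congruence, and $w\approx w'$ implies $w\sim w'$.

Conversely, take the monoid $\Lambda^*/{\approx}$ as the domain and interpret each role $a$ as the set of all pairs $(a\cdot m,m)$. Then $\exists u.X$ denotes the set $u\cdot X$, so the axioms from $E$ hold for every value of $X$. Give each ontology all its models with this domain and these roles. This is a model agreement, since every value of $X$ extends to a model of $\On$ and every value of $Y$ to a model of $\On_a$. In the model of $\On$ with $X=Y=\{1\}$, the inclusion $\exists w.X\sub\exists w'.X$ says that $w\approx w'$.
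\end{proof}

The next four lower bounds share one ontology. For a queue machine $M$ with delay $\ell$, let $\On_M(h,v)$ consist of
\begin{gather}
\top\sub\exists h.\top,\qquad\exists h.\bl\sub\bl,\qquad\qf\sub\bot,\label{eq:m1}\\
q\sub\forall v.q,\qquad W_a\sub\forall h^{[\ell]}.a,\label{eq:m2}\\
q\sqcap a\sub
\begin{cases}
\exists h.(p_1\sqcap W_{b_1})\sqcap\exists h.(p_2\sqcap W_{b_2})&\text{if }q\in Q_\exists,\\
\exists h.(p_1\sqcap W_{b_1})\sqcup\exists h.(p_2\sqcap W_{b_2})&\text{if }q\in Q_\forall,
\end{cases}\label{eq:m3}
\end{gather}
where $\delta_\alpha(q,a)=(p_\alpha,b_\alpha)$. Put $\Init=q_0\sqcap W_\bl$. By Lemma~\ref{lem:long}, this ontology is $\dl{ALC}$-expressible for $\ell=\exp_1(n)$ and $\dl R$-expressible for $\ell=\exp_2(n)$.

An $h$-edge is one step of $M$, the name $a$ says that the queue begins with $a$, and $W_a$ says that it ends with $a$. The connectives in \eqref{eq:m3} are dual to the state types because a model is meant to witness non-acceptance. Along $v$-edges the machine waits; we shall need this only for the grid.

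Say that an element $d$ \emph{carries} the configuration $(q,a_0\dots a_\ell)$ if $d\in q$ and $d\in\forall h^{[j]}.a_j$ for $j=0,\dots,\ell$.

\begin{lemma}\label{lem:carry}
In every model of $\On_M(h,v)$ the following hold.
\begin{enumerate}
\item[(a)] Every element of $\Init$ carries $c_0$.
\item[(b)] If $d$ carries $c$, then so does every $v$-successor of $d$.
\item[(c)] Let $d$ carry $c$. If $c$ is existential, then each of $c^1,c^2$ is carried by some $h$-successor of $d$. If $c$ is universal, then at least one of them is.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $e$ be an $h^{[j]}$-successor of $d\in\Init$, where $j\le\ell$. By \eqref{eq:m1} there is an $h$-path of length $\ell-j$ from $e$. It ends in $\bl$ because $d\in W_\bl$. Going back along it with $\exists h.\bl\sub\bl$ gives $e\in\bl$.

(b) The state is preserved by \eqref{eq:m2}, and every $h^{[j]}$-successor of a $v$-successor of $d$ is an $h^{[j]}$-successor of $d$.

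(c) Let $c=(q,a_0\dots a_\ell)$. Then $d\in q\sqcap a_0$, so \eqref{eq:m3} applies. Consider an $h$-successor $e\in p_\alpha\sqcap W_{b_\alpha}$ of $d$. For $j<\ell$, the $h^{[j]}$-successors of $e$ are $h^{[j+1]}$-successors of $d$ and lie in $a_{j+1}$. Its $h^{[\ell]}$-successors lie in $b_\alpha$ by \eqref{eq:m2}. So $e$ carries $c^\alpha$.
\end{proof}

To build models, we \emph{label} an element with $(q,a_0\dots a_\ell)$ by putting it into $q$, $a_0$, and $W_{a_\ell}$, and into no other concept name of $\On_M(h,v)$.

\begin{lemma}\label{lem:label}
Let every element be labelled with a reachable, non-accepting configuration. Suppose that $v$-edges preserve labels and that $h$-edges lead from a label to one of its successors. Suppose also that each element has an $h$-successor, and one for each successor of its label if the label is existential. Then $\On_M(h,v)$ is satisfied.
\end{lemma}

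\begin{proof}
The axiom $\exists h.\bl\sub\bl$ holds because blanks form a prefix of the queue. The axiom $W_a\sub\forall h^{[\ell]}.a$ holds because the last symbol of the queue is at the front $\ell$ steps later. The other axioms restate the assumptions.
\end{proof}

\begin{theorem}\label{th:alc}
The entailment problem is \cc{2ExpTime}-hard for acyclic $\dl{ALC}$-ontology networks and \cc{3ExpTime}-hard for acyclic $\dl R$-ontology networks.
\end{theorem}

\begin{proof}
Let $\ell=\exp_1(n)$ or $\ell=\exp_2(n)$, respectively. By (M3) and Lemma~\ref{lem:queue}, it suffices to show that a queue machine $M$ accepts with delay $\ell$ iff $\On_M(h,v)\models\Init\sub\bot$.

By $\qf\sub\bot$ and Lemma~\ref{lem:carry}(c), induction on the definition of acceptance shows that no element of a model carries an accepting configuration. So if $M$ accepts, then $\Init$ is empty by Lemma~\ref{lem:carry}(a).

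If $M$ does not accept, take as the domain the reachable non-accepting configurations, each labelled with itself. Let $h$ be the successor relation on them and let $v$ be empty. This is a model by Lemma~\ref{lem:label}, and $c_0\in\Init$.
\end{proof}

\begin{theorem}\label{th:grid}
The entailment problem is \cc{coN2ExpTime}-hard for acyclic $\dl{ALCOIF}$-ontology networks, hence also for acyclic $\dl{ALCHOIF}$-ontology networks. It is \cc{coN3ExpTime}-hard for acyclic $\dl{ROIF}$-ontology networks.
\end{theorem}

\begin{proof}
Let $\ell=\exp_1(n)$ or $\ell=\exp_2(n)$, respectively. By (M4), we may start from a universal Turing machine $M$ such that, if $M$ accepts, every run reaches $\qf$ within $2^\ell$ steps.

We use a fixed deterministic queue machine $C$ as a clock. In its first step it leaves its initial state $\Start$ for good and appends a marker. It treats the other $\ell$ cells as a binary number, with the low bit first and blanks read as zeros, and adds one to this number in each pass. When the number overflows, $C$ spends one step in a state $\Stop$ and then idles forever without accepting. Let $c_0,c_1,\dots$ be its run. The state $\Start$ occurs only in $c_0$, and $\Stop$ occurs only in one $c_K$, where $K\ge2^\ell$.

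Take $\On_C(h,v)$ together with a copy of $\On_C(v,h)$ in which all concept names are primed. The first clock advances along $h$ and waits along $v$, and the second does the opposite. Add
\begin{equation}\label{eq:g}
\Stop\sqcap\Stop'\sub\{o\},\qquad\mathsf{Fun}(h^-),\qquad\mathsf{Fun}(v^-).
\end{equation}
Finally, add the usual description of a run of $M$ on a grid, using concept names for the states and symbols of $M$ that differ from those of the clocks:
\begin{gather}
\Start\sqcap\Start'\sub q_0,\qquad\Start'\sub\bl,\qquad\qf\sub\bot,\label{eq:t1}\\
q\sqcap a\sub\forall v.(b_1\sqcap\forall h_1.p_1)\sqcup\forall v.(b_2\sqcap\forall h_2.p_2)\qquad(q\ne\qf),\label{eq:t2}\\
q\sqcup\Rgt\sub\forall h.\Rgt,\qquad q\sqcup\Lft\sub\forall h^-.\Lft,\qquad(\Lft\sqcup\Rgt)\sqcap a\sub\forall v.a.\label{eq:t3}
\end{gather}
In \eqref{eq:t2}, $\delta_\alpha(q,a)=(p_\alpha,b_\alpha,\pm1)$, and $h_\alpha$ is $h$ for a right move and $h^-$ for a left move. We show that these axioms entail $\Init\sqcap\Init'\sub\bot$ iff $M$ accepts.

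Suppose that $\Init\sqcap\Init'$ is non-empty in some model. Let $G_{i,j}$ be the set of elements that carry $c_i$ for the first clock and $c_j$ for the second. Then $G_{0,0}\ne\emptyset$ by Lemma~\ref{lem:carry}(a). Every element of $G_{i,j}$ has an $h$-successor in $G_{i+1,j}$, by part (c) of that lemma for the first clock and part (b) for the second. Symmetrically, it has a $v$-successor in $G_{i,j+1}$. So all the sets $G_{i,j}$ are non-empty.

By \eqref{eq:g}, $G_{K,K}$ is a singleton. If $G_{i+1,j}$ or $G_{i,j+1}$ is a singleton, then so is $G_{i,j}$, by inverse functionality. Hence $G_{i,j}=\{g_{i,j}\}$ for all $i,j\le K$, with $h$-edges from $g_{i,j}$ to $g_{i+1,j}$ for $i<K$ and $v$-edges from $g_{i,j}$ to $g_{i,j+1}$ for $j<K$.

Say that row $j$ \emph{shows} a configuration of $M$ if each $g_{i,j}$ belongs to the symbol in cell $i$, and also to the state if the head is on cell $i$. By \eqref{eq:t1}, row $0$ shows the initial configuration. Let row $j<K$ show a configuration reached in $j$ steps. Its head is on a cell $i\le j$, and its state is not $\qf$. Axiom \eqref{eq:t2} places the symbol and the state produced by one transition in row $j+1$, and \eqref{eq:t3} copies all other cells. So row $j+1$ shows a successor configuration. We obtain a run of $K\ge2^\ell$ steps that avoids $\qf$. Thus $M$ does not accept.

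Conversely, if $M$ does not accept, then it has an infinite run. Take the domain $\mathbb N\times\mathbb N$, let $h$ and $v$ increment the first and the second coordinate, and let $o=(K,K)$. Label $(i,j)$ with $c_i$ for the first clock and with $c_j$ for the second. Both clock ontologies hold by Lemma~\ref{lem:label}, and \eqref{eq:g} holds too. Write the $j$-th configuration of the run in row $j$, and put the points to the left and to the right of its head into $\Lft$ and $\Rgt$. Since $\Start$ is column $0$ and $\Start'$ is row $0$, this satisfies \eqref{eq:t1}--\eqref{eq:t3}. Finally, $(0,0)\in\Init\sqcap\Init'$.
\end{proof}

It remains to treat the role-free logic $\dl H$. Let $M$ be a queue machine with delay $\ell=n$. Let $\tp X$ be a tuple of concept names $X_q$ and $X_{j,a}$, for $q\in Q$, $0\le j\le\ell$, and $a\in\Gamma$. For $c=(q,a_0\dots a_\ell)$ put
\[
\tp X[c]=X_q\sqcap X_{0,a_0}\sqcap\dots\sqcap X_{\ell,a_\ell}.
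\]
In a one-element interpretation, $\tp X$ \emph{encodes} $c$ if the non-empty names in $\tp X$ are exactly these conjuncts. For a second such tuple $\tp Y$, let $\Phi_\alpha(\tp X,\tp Y)$ consist of
\[
X_{j+1,a}\sub Y_{j,a}\quad(j<\ell),\qquad
X_q\sqcap X_{0,a}\sub Y_p\sqcap Y_{\ell,b}\quad\text{where }\delta_\alpha(q,a)=(p,b).
\]
This ontology entails $\tp X[c]\sub\tp Y[c^\alpha]$, and it is satisfied whenever $\tp X$ encodes $c$ and $\tp Y$ encodes $c^\alpha$.

\begin{theorem}\label{th:hc}
For arbitrary $\dl H$-ontology networks, the entailment problem is \cc{ExpTime}-hard.
\end{theorem}

\begin{proof}
Let $\On$ consist of $\Phi_1(\tp X,\tp Y^1)$, $\Phi_2(\tp X,\tp Y^2)$, and
\begin{equation}\label{eq:acc}
X_{\qf}\sub F,\qquad X_q\sqcap F^\alpha\sub F\ \ (q\in Q_\exists,\ \alpha=1,2),\qquad X_q\sqcap F^1\sqcap F^2\sub F\ \ (q\in Q_\forall).
\end{equation}
For $\alpha=1,2$, let $\On_\alpha$ state $F\equiv F^\alpha$ and, componentwise, $\tp X\equiv\tp Y^\alpha$. In the network $\N$, the ontology $\On$ imports $\tp Y^\alpha\cup\{F^\alpha\}$ from $\On_\alpha$, and $\On_\alpha$ imports $\tp X\cup\{F\}$ from $\On$. By (M3) and Lemma~\ref{lem:queue}, it suffices to show that $\On\models_\N\tp X[c]\sub F$ iff $c$ is accepting.

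If $\On\models_\N\tp X[c^\alpha]\sub F$, then two applications of Lemma~\ref{lem:local} give $\On\models_\N\tp Y^\alpha[c^\alpha]\sub F^\alpha$, and hence $\On\models_\N\tp X[c]\sub F^\alpha$. With \eqref{eq:acc}, induction yields $\On\models_\N\tp X[c]\sub F$ for every accepting $c$.

For the converse, fix a one-element domain. In $\I_c$, let $\tp X,\tp Y^1,\tp Y^2$ encode $c,c^1,c^2$, and let $F,F^1,F^2$ be non-empty iff the respective configuration is accepting. In $\J_c$, let all three tuples encode $c$, and let $F,F^1,F^2$ be non-empty iff $c$ is accepting. Then $\I_c\models\On$ and $\J_c\models\On_\alpha$. Moreover, $\I_c$ agrees with $\J_{c^\alpha}$ on $\tp Y^\alpha\cup\{F^\alpha\}$, and $\J_c$ agrees with $\I_c$ on $\tp X\cup\{F\}$. So these interpretations form a model agreement. If $c$ is not accepting, then $\I_c$ violates $\tp X[c]\sub F$.
\end{proof}

\begin{theorem}\label{th:ha}
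For acyclic $\dl H$-ontology networks, the entailment problem is \cc{PSpace}-hard.
\end{theorem}

\begin{proof}
By (M1) and Lemma~\ref{lem:queue}, we may take $M$ deterministic, with run $c_0,c_1,\dots$. Let $T$ be the least power of two that exceeds the number $|Q|\,|\Gamma|^{\ell+1}$ of configurations. Then $\log T$ is polynomial, and $M$ accepts iff $c_T$ has state $\qf$. The power $\Phi_1^T(\tp X,\tp Y)$ entails $\tp X[c_0]\sub\tp Y[c_T]$, and it is satisfied when $\tp X$ encodes $c_0$ and $\tp Y$ encodes $c_T$. So it entails $\tp X[c_0]\sub Y_{\qf}$ iff $M$ accepts. Now apply Lemma~\ref{lem:double}.
\end{proof}

\section{Reduction to Classical Entailment}\label{sec:reduction}

For the upper bounds we unfold the network, following \citet{KP17}. Fix an input $\N,\On,\varphi$, and let $S$ be the set of all symbols in it. A \emph{path} $p$ is a finite sequence of consecutive imports that begins at $\On$. We write $\On_p$ for the ontology where it ends, so $\On_\varepsilon=\On$ for the empty path.

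Define renamings $\theta_p$ of $S$ as follows. The renaming $\theta_\varepsilon$ is the identity. If $p'$ extends $p$ by an import with signature $\Sigma$, then $\theta_{p'}(X)=\theta_p(X)$ for $X\in\Sigma$, and $\theta_{p'}(X)$ is a fresh symbol $X_{p'}$ otherwise. The \emph{renamed import closure} of $\On$ is the possibly infinite set $\widetilde\On=\bigcup_p\theta_p(\On_p)$.

\begin{theorem}\label{th:closure}
$\On\models_\N\varphi$ iff $\widetilde\On\models\varphi$.
\end{theorem}

\begin{proof}
For an interpretation $\J$, let $\J_p$ be obtained from $\J$ by giving each $X\in S$ the value $\theta_p(X)^\J$. Then $\J\models\widetilde\On$ iff $\J_p\models\On_p$ for all $p$. Also, $\J_{p'}=_\Sigma\J_p$ whenever $p'$ extends $p$ by an import with signature $\Sigma$.

So if $\J\models\widetilde\On$, then $\mu(\On')=\{\J_p\mid\On_p=\On'\}$ is a model agreement, and $\J=\J_\varepsilon\models_\N\On$.

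Conversely, let $\I\models_\N\On$. Starting from $\I_\varepsilon=\I$, use Lemma~\ref{lem:local} to choose $\I_p\models_\N\On_p$ for all paths, with $\I_{p'}=_\Sigma\I_p$ for $p,p',\Sigma$ as above. Let $\J$ be $\I$ with each fresh $X_p$ interpreted as $X^{\I_p}$. Induction on $p$ gives $\J_p=_S\I_p$. Hence $\J\models\widetilde\On$ and $\J=_S\I$.

Thus the two classes of models have the same reducts to $S$.
\end{proof}

The instances built in Section~\ref{sec:hard} satisfy the proviso on roles in the Main Theorem. Indeed, for the network of Lemma~\ref{lem:double}, the closure consists of the ordinary axioms and one chain \eqref{eq:chain} for each power, apart from tautologies. Role inclusions come only from Lemma~\ref{lem:long}(c), each use of which has its own roles $s_j$. They are regular for an order with $h,v\prec s_0\prec s_1\prec\cdots$. The roles $h$ and $v$ never occur on the right of a role inclusion, so they are simple, as \eqref{eq:g} requires.

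\section{Membership Results}\label{sec:member}

We use the known upper bounds for entailment without imports. This problem is in \cc{PTime} for $\dl{EL}^{++}$ \citep{BBL05}, in \cc{ExpTime} for $\dl{SHIQ}$ \citep{Tob01}, in \cc{2ExpTime} for $\dl{SRIQ}$ \citep{CEO09}, in \cc{coNExpTime} for $\dl{SHOIQ}$ \citep{Tob01,Pra05}, and in \cc{coN2ExpTime} for $\dl{SROIQ}$ \citep{Kaz08}.

\begin{theorem}\label{th:upper}
Let $\LL$ be $\dl{EL}^{++}$, $\dl{SHIQ}$, $\dl{SRIQ}$, $\dl{SHOIQ}$, or $\dl{SROIQ}$. For acyclic networks such that $\widetilde\On$ is an $\LL$-ontology, entailment of $\LL$-concept inclusions is in \cc{ExpTime}, \cc{2ExpTime}, \cc{3ExpTime}, \cc{coN2ExpTime}, or \cc{coN3ExpTime}, respectively.
\end{theorem}

\begin{proof}
A path in an acyclic network is determined by the set of its imports. So there are at most $2^{|\N|}$ paths, and $\widetilde\On$ can be computed in exponential time. By Theorem~\ref{th:closure}, it remains to run the classical procedure on $\widetilde\On$ and $\varphi$.
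\end{proof}

\begin{theorem}\label{th:re}
If $\LL$ translates effectively into first-order logic, then entailment in arbitrary $\LL$-ontology networks is in \cc{RE}.
\end{theorem}

\begin{proof}
The set $\widetilde\On$ can be enumerated from the input, and hence so can its first-order consequences. Apply Theorem~\ref{th:closure}.
\end{proof}

\begin{theorem}\label{th:p}
The entailment problem is in \cc{ExpTime} for arbitrary $\dl P$-ontology networks and in \cc{PSpace} for acyclic ones.
\end{theorem}

\begin{proof}
A \emph{type} is a truth assignment to the concept names in the input. Every element of an interpretation has a type, and a $\dl P$-axiom holds iff all these types satisfy it propositionally. Define inductively when a pair $(\On_1,\tau)$ of an ontology of $\N$ and a type is \emph{refuted}:
\begin{itemize}
\item $\tau$ violates an axiom of $\On_1$, or
\item for some $\langle\On_1,\Sigma,\On_2\rangle\in\N$ and all types $\tau'$ that agree with $\tau$ on $\Sigma$, the pair $(\On_2,\tau')$ is refuted.
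\end{itemize}
If $(\On_1,\tau)$ is refuted, then no $\I\models_\N\On_1$ has an element of type $\tau$. This follows by induction from Lemma~\ref{lem:local}, looking at the same element in the imported model. On the other hand, the unrefuted pairs form a model agreement when types are read as interpretations over a fixed one-element domain. Hence $\On\models_\N\varphi$ iff $(\On,\tau)$ is refuted for every $\tau$ that violates $\varphi$.

An alternating machine tests this by following the definition, keeping only the current pair and the next one. It uses polynomial space. If $\N$ is acyclic, it follows at most $|\N|$ imports and so runs in polynomial time. Alternating polynomial space is \cc{ExpTime}, and alternating polynomial time is \cc{PSpace} \citep{CKS81}.
\end{proof}

Lower bounds pass to larger logics and upper bounds to smaller ones, so the Main Theorem follows.

\section{Conclusions}

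We have reproved the whole complexity classification for semantic importing, under its original provisos. Every lower bound for acyclic networks uses imports in only one way, to compose an ontology with itself exponentially often. The rest of each argument concerns ordinary DL axioms, and queue machines keep these axioms few. As a by-product, the \cc{coN2ExpTime} lower bound holds without role hierarchies. The questions raised by \citet{KP17} about imports of concept names only and about cyclic DL-Lite networks are not addressed here.

\end{document}
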